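# REGENERATION BLOCKS FOR INVERTIBLE LINEAR PROCESSES WITH SMOOTH NON-GAUSSIAN NOISE: AN EXACT CRITERION

Claude

*Autonomous unpublished manuscript*

**Key words:** Regenerative block-bootstrap, Harris chains, Nummelin splitting, linear processes, one-sided approximation.

## 1 Introduction

Regenerative resampling (Datta & McCormick (1993), Bertail & Clémençon (2006)) cuts a trajectory into independent blocks of random length. To go beyond atomic chains, Bertail & Clémençon (2004) combine it with an empirical version of the splitting of Nummelin (1978). Their second order theory has two structural hypotheses. The observations must be a function of a positive Harris chain with a one-step minorization, and the return times to the small set must have a moment of order larger than 6 (larger than 8 for the studentized mean). The moving block bootstrap with which they compare their method (Götze & Künsch (1996)) needs no Markov model.

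How restrictive these hypotheses are is not obvious, because the state may be enlarged at will. For the first order autoregression that they simulate, the observation itself is a suitable state. For an autoregression of infinite order, the natural state is the whole past, which is not a Harris chain. One would like to know when some other state works, and which block moments can then be reached.

Berbee & Bradley (1984) constructed a process with very strong mixing properties that is not a function of any Harris chain. In the positive direction, Lalley (1986), Berbee (1987) and Comets, Fernández & Ferrari (2002) obtained regeneration for processes with infinite memory. Their sufficient conditions bound the influence of the remote past uniformly over all pasts, which is not possible for an autoregression of infinite order with unbounded noise. For linear processes, mixing conditions are classical (see Pham & Tran (1985)), but they do not provide independent blocks. We know of no earlier necessary and sufficient condition for non-Gaussian linear processes.

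This paper gives one. We consider linear processes with summable coefficients and a nonvanishing transfer function $A$, driven by non-Gaussian noise with ten moments and a log-density whose second and third derivatives are bounded. Let $e_n(A)$ be the least mean radius of a tube that contains $A$ and whose centre and radius are trigonometric polynomials of degree $n$. We prove that the process is a function of a positive Harris chain if and only if $\sum e_n(A)<\infty$, and that it can then be cut into i.i.d. blocks. For every $s\ge1$, the block lengths can be given a moment of order $s$ if and only if $\sum n^{s-1}e_n(A)<\infty$. Necessity holds for all state spaces and for small sets of all orders. The result concerns the existence of the blocks. We do not study their estimation from data.

Section 2 introduces a splitting construction that does not use the Markov property. The criterion is stated and proved in section 3. In section 4 it is made explicit for convex coefficients, and an example shows that it fails for Gaussian noise.

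## 2 Splitting a linear process

### 2.1 Notation and basic notions

For a function $F$ on the circle, $\int F$ denotes its mean value and $\hat F(k)$ its Fourier coefficients. We put $\|F\|_2^2=\int|F|^2$ and $\|F\|_W=\sum|\hat F(k)|$. If $\|F\|_W<\infty$, then $F$ acts on sequences as the filter $(Fx)_t=\sum_k\hat F(k)x_{t-k}$. The filter is called real when its coefficients are real. We write $\mathcal T_n$ for the trigonometric polynomials of degree at most $n$. Constants $C$ may change from line to line and may depend on the model, but not on the scale parameters.

We study the process $X=A\varepsilon$, that is $X_t=\sum_{k\in\mathbb Z}a_k\varepsilon_{t-k}$, with real $a_k$ and i.i.d. $\varepsilon_t$. Its law is denoted by $\mathbb P$. The first two of the following assumptions are in force throughout.

$\mathcal A_0$: $\sum|a_k|<\infty$, and $A(\theta)=\sum a_ke^{ik\theta}$ has no zero.

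$\mathcal A_1$: $E\varepsilon_0=0$, $E|\varepsilon_0|^{10}<\infty$, and $\varepsilon_0$ has a density $e^{-\psi}$, where $\psi\in C^3(\mathbb R)$ and $\psi''$, $\psi'''$ are bounded.

$\mathcal A_2$: $\varepsilon_0$ is not Gaussian.

Examples are logistic noise and Student noise with more than ten degrees of freedom. By Wiener's lemma, $B=1/A$ satisfies $\|B\|_W<\infty$, and $\varepsilon=BX$. Integration by parts gives $E\psi'(\varepsilon_0)=0$ and $E\varepsilon_0\psi'(\varepsilon_0)=1$.

We call $X$ *regenerative* if there is a $\{0,1\}$-valued sequence $Y$, with infinitely many ones, such that $(X,Y)$ is stationary and, given $Y_0=1$, the sequences $(X_t,Y_t)_{t\le0}$ and $(X_t,Y_t)_{t>0}$ are independent. Cutting after each time $t$ with $Y_t=1$ then produces i.i.d. blocks.

A *Harris representation* of $X$ is an identity in law $(X_t)=(h(Z_t))$, where $Z$ is a stationary positive Harris chain on a countably generated space. Its kernel satisfies a minorization $\Pi^{k_0}(z,\cdot)\ge\delta\Phi$ on a set $S$ of positive stationary measure. Splitting the $k_0$-skeleton (Meyn & Tweedie (1996), § 17.3) gives a random set $\mathcal R\subset k_0\mathbb Z$ of times at which the chain restarts from $\Phi$. Given $t\in\mathcal R$,

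$$\big((X_u)_{u\le t-k_0},\ \mathcal R\cap(-\infty,t]\big)\ \text{ and }\ \big((X_u)_{u\ge t},\ \mathcal R\cap[t,\infty)\big)\ \text{ are independent.}\tag{1}$$

The spacings of $\mathcal R$ after $t$ are i.i.d. copies of a variable $\tau$, and $E\tau<\infty$ by Kac's formula. We say that the representation has *a moment of order $s$* if $E\tau^s<\infty$ for some minorization. This is automatic for $s=1$. It also holds under the hypotheses of Bertail & Clémençon (2004), namely $k_0=1$, $\Phi(S)=1$ and $\sup_{z\in S}E_z\tau_S^s<\infty$ for the return time $\tau_S$, since $\tau$ is then made of a geometric number of excursions from $S$.

### 2.2 Three properties of linear processes

Let $\beta(n)$ denote the absolute regularity coefficients of $X$.

**Lemma 2.1** *(a) Let $G$ be $\psi'$ or the identity, let $F,\tilde F$ be real filters with $\|F\|_W,\|\tilde F\|_W\le C$, and let $u_t=G((F\varepsilon)_t)-G((\tilde F\varepsilon)_t)$. For every finitely supported $v$,*
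$$\Big\|\sum_tv_t(u_t-Eu_t)\Big\|_{L^5}\le C\|F-\tilde F\|_W\|v\|_2 .$$

*(b) For finite $\Lambda\subset\mathbb Z$, the conditional density of $X_\Lambda$ given $X_{\Lambda^c}$ is bounded by a constant depending on $\Lambda$, and is proportional to $e^{-H_\Lambda}$, where*
$$H_\Lambda(x)=\sum_t\big[\psi((Bx)_t)-\psi((B1_{\Lambda^c}x)_t)\big].$$

*(c) $\beta(2n+1)\le C\big(\sum_{|k|>n}|k|a_k^2\big)^{1/2}$.*

**Proof:** (a) We use the coupling coefficients of Wu (2005). The derivative of $u_0$ in $\varepsilon_{-k}$ is bounded by
$$C|\widehat{(F-\tilde F)}(k)|+C|\hat F(k)|\,|((F-\tilde F)\varepsilon)_0|.$$
Let $\delta_k$ be the $L^5$ norm of the change in $u_0$ when $\varepsilon_{-k}$ is redrawn. By Cauchy–Schwarz and the tenth moment, $\sum\delta_k\le C\|F-\tilde F\|_W$. Write $u_t-Eu_t$ as the sum over $k$ of its martingale differences at times $t-k$. Burkholder's inequality bounds the contribution of each $k$ by $C\delta_k\|v\|_2$.

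(b) Translating $X$ by $y\in\mathbb R^\Lambda$ translates $\varepsilon$ by $By\in\ell^1$. The relative entropy of a translation by $w$ of one coordinate is at most $Cw^2$. By Kakutani's theorem, $X+y$ therefore has density $\exp(H_\Lambda(x)-H_\Lambda(x-y))$ with respect to $\mathbb P$. Hence $e^{H_\Lambda}\mathbb P$ is invariant under translations along $\mathbb R^\Lambda$, which identifies the conditional density. The Hessian of $H_\Lambda$ in $x_\Lambda$ is bounded, so the normalizing constant is at least $c_\Lambda e^{-H_\Lambda(x)}$ for every $x_\Lambda$.

(c) In the matrix $(a_{t-u})$, delete the entries with $t\le-n,\ u>0$ and those with $t>n,\ u\le0$. This defines a process $\tilde X$ whose restrictions to $t\le -n$ and $t>n$ are independent. We have $\tilde X=A(I-K)\varepsilon$ with $\|K\|_{HS}^2\le C\sum_{|k|>n}|k|a_k^2$, and may assume $\|K\|_{HS}\le1/2$. If $K$ is a finite matrix, the relative entropy of $(I-K)\varepsilon$ with respect to $\varepsilon$ is
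$$E\sum_t\big[\psi(\varepsilon_t-(K\varepsilon)_t)-\psi(\varepsilon_t)\big]-\log\det(I-K)\le C\|K\|^2_{HS},$$
because the first order terms $-\operatorname{tr}K$ and $\operatorname{tr}K$ cancel. Apply Pinsker's inequality to the finite sections of $K$ and use lower semicontinuity. The laws of $X$ and $\tilde X$ are within $C\|K\|_{HS}$ in total variation. ■

### 2.3 A splitting construction without the Markov property

An *energy* is a formal sum $\sum_tg(x_{t+\cdot})$. For finite $\Lambda$, let $X'$ be obtained from $X$ by redrawing $X_\Lambda$ from its conditional law given $X_{\Lambda^c}$. The *increment* of the energy is $\sum_t[g(X'_{t+\cdot})-g(X_{t+\cdot})]$. This series converges absolutely in $L^1$ for all the energies used below.

We identify two energies when their increments agree a.s. for every $\Lambda$. Thus constants can be dropped and summands can be shifted. A series of energies converges when its increments converge in $L^1$. Our main examples are
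$$H=\sum_t\psi((Bx)_t),\qquad\langle u,Fv\rangle=\sum_t\bar u_t(Fv)_t,$$
where $u_t,v_t$ are the shifts of square integrable functions of finitely many coordinates. The second energy is continuous in $\|F\|_W$, and $\langle u,|V|^2u\rangle=\sum_t|(Vu)_t|^2$.

Fix $s\ge1$. Consider the countable expansions $G=\sum_\iota\sum_tg_\iota(x_{t+\cdot})$ in which $g_\iota$ depends only on the coordinates in a finite interval $J_\iota$ and is **nonnegative unless $|J_\iota|=1$**. The *cost* of $G$ is
$$\mathcal C(G)=\inf\sum_\iota|J_\iota|^sE|g_\iota(X)|.$$
It is positively homogeneous and countably subadditive. By the Fejér–Riesz theorem,
$$\mathcal C(\langle x,qx\rangle)\le Cn^s\textstyle\int q\qquad\text{for }0\le q\in\mathcal T_n,\ n\ge1.\tag{2}$$

Suppose $\mathcal C(-H)<\infty$. Grouping terms by interval gives $-H=\sum_IV_I(x_I)$. The family $(V_I)$ is shift invariant, $V_I\ge0$ when $|I|\ge2$, and $\sum_{I\ni0}|I|^{s-1}E|V_I|<\infty$. We split the trajectory with auxiliary variables of the kind introduced by Edwards & Sokal (1988).

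1. Given $X$, declare each interval $I$ with $|I|\ge2$ *open* with probability $1-e^{-V_I(X_I)}$, independently of the others.
2. Put $Y_t=1$ if no open interval contains both $t$ and $t+1$, and $Y_t=0$ otherwise.

**Proposition 2.2** *Suppose $\mathcal C(-H)<\infty$ and $\beta(n)\to0$. If $s>1$, suppose also $\sum_j2^{j(s-1)}\beta(2^j)<\infty$. Then $Y$ makes $X$ regenerative, and the block lengths have a moment of order $s$.*

**Proof:** The variable $U=\sum_{I\supset\{0,1\}}V_I$ is finite a.s., so $r=P(Y_0=1)=Ee^{-U}>0$. As a factor of an i.i.d. sequence, $(X,Y)$ is ergodic, and there are infinitely many cuts.

Given $Y_0=1$, the law of $X$ is $r^{-1}e^{-U}\mathbb P$. Take $\Lambda=(-N,N]$. By Lemma 2.1(b), the conditional density of $X_\Lambda$ under this law is proportional to $\exp\sum V_I$, the sum running over the intervals that meet $\Lambda$ and do not contain $\{0,1\}$. It factorizes, so $X_{\le0}$ and $X_{>0}$ are conditionally independent given $X_{\Lambda^c}$.

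Absolute regularity implies that the double tail $\sigma$-field is trivial (Bradley (2005), § 2.5). Letting $N\to\infty$, reverse martingale convergence shows that $X_{\le0}$ and $X_{>0}$ are independent given $Y_0=1$. On that event, the cuts on each side depend only on the observations and intervals on that side. Thus $X$ is regenerative, with mean block length $1/r$.

For $s>1$ we use a renormalization argument as in Gouéré (2008). Put $\pi(n)=P(Y_1=\dots=Y_n=0)=rE(\ell-n)_+$, where $\ell$ is a block length. Suppose $[1,10n]$ has no cut. Then either an open interval longer than $n$ meets it, or open intervals of length at most $n$ prevent all cuts in both $[1,n]$ and $(9n,10n]$. Hence
$$\pi(10n)\le\pi(n)^2+\beta(6n)+11\sum_{I\ni0,\,|I|>n}EV_I .$$
Take $n=10^l$, multiply by $10^{(l+1)(s-1)}$ and sum over $l$. Since $\pi(n)\to0$, the squared term is absorbed by the left side. We get $\sum_l10^{l(s-1)}\pi(10^l)<\infty$, which is equivalent to $E\ell^s<\infty$. ■

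## 3 An exact criterion

### 3.1 Main result

For a continuous complex function $F$ on the circle, put
$$e_n(F)=\inf\Big\{\textstyle\int q:\ P,q\in\mathcal T_n,\ |F-P|\le q\text{ everywhere}\Big\}.$$
This is a complex version of the error of best one-sided $L^1$ approximation (see Sendov & Popov (1988)).

**Theorem 3.1** *Under $\mathcal A_0$, $\mathcal A_1$ and $\mathcal A_2$, the following are equivalent for every $s\ge1$.*

*(i) $X$ is regenerative, with block lengths having a moment of order $s$.*

*(ii) $X$ has a Harris representation with a moment of order $s$.*

*(iii) $\sum_{n\ge1}n^{s-1}e_n(A)<\infty$.*

*In particular, $X$ is a function of a stationary positive Harris chain if and only if $\sum e_n(A)<\infty$. The implications (iii)⇒(i)⇒(ii) do not require $\mathcal A_2$.*

For (i)⇒(ii), let $Z_t$ consist of $Y_t$ and of the current block up to time $t$. This is a positive Harris chain with atom $\{Y=1\}$, and its return times are the block lengths. After a preliminary lemma, we prove (iii)⇒(i) in § 3.3 and (ii)⇒(iii) in § 3.4.

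### 3.2 Regular tubes

Fix a smooth even $\chi:\mathbb R\to[0,1]$, equal to 1 on $[-1/2,1/2]$ and to 0 outside $(-1,1)$. Put $K_j(\theta)=\sum\chi(2^{-j}k)e^{ik\theta}$ and $F_j=K_j*F\in\mathcal T_{2^j}$. The notations $A_j$ and $B_j$ refer to this operation.

**Lemma 3.2** *Let $F\not\equiv0$ be continuous. There are nonnegative $q_j\in\mathcal T_{2^j}$, with $q_0$ a positive constant and $\|q_j\|_\infty\to0$, such that*
$$|F-F_j|\le q_j,\qquad q_i\le Cq_j\ \ (i\ge j),\qquad\textstyle\int q_j\le Ce_{2^{j-1}}(F)\ \ (j\ge1),$$
$$|q_j'|\le C2^jq_j,\qquad|q_j''|+|(F_{j+1}-F_j)''|\le C4^jq_j .$$
*Moreover, the continuous functions with $\sum n^{s-1}e_n(F)<\infty$ form an algebra, which contains the reciprocals of its nonvanishing elements.*

**Proof:** Let $w_j(\theta)=(1+2^j|\theta|)^{-2}$, where $|\theta|$ is the distance to 0 on the circle. We use Peetre's maximal function $G^{*}(\theta)=\sup_{\theta'}|G(\theta')|w_j(\theta-\theta')$ at level $j$. It satisfies $G^{**}=G^*$ and $|K*G|\le G^*\int(|K|/w_j)$ for every kernel $K$. For $G\in\mathcal T_{2^{j+1}}$, the identity $G=K_{j+2}*G$ and the rapid decay of $K_{j+2}$ give
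$$\textstyle\int G^*\le C\int|G|,\qquad|G'|\le C2^jG^*,\qquad|G''|\le C4^jG^*.\tag{3}$$

Put $\gamma_j=(F-F_j)^*$. If $|F-P|\le q$ with $P,q\in\mathcal T_{2^{j-1}}$, then $F-F_j=(F-P)-K_j*(F-P)$. So $\gamma_j\le Cq^*$, and $\int\gamma_j\le Ce_{2^{j-1}}(F)$. For $i>j$, the identity $F-F_i=(F-F_j)-K_i*(F-F_j)$ gives $\gamma_i\le C\gamma_j$.

For $j\ge1$, let $q_j$ be a large constant times the convolution of $\gamma_j$ with a Jackson kernel in $\mathcal T_{2^j}$. This kernel is nonnegative, has mean 1 and is at most $C2^jw_j^2$. Hence $\gamma_j\le q_j\le C\gamma_j$. Take $q_0=C\|F\|_\infty$. The derivative bounds follow from (3).

The norm $\|F\|=\|F\|_\infty+\sum n^{s-1}e_n(F)$ is complete. Writing $FG-F_jG_j=(F-F_j)G+F_j(G-G_j)$ gives
$$\|FG\|\le C(\|F\|\,\|G\|_\infty+\|F\|_\infty\|G\|).$$
As in Brandenburg (1975), it follows from $\|G^{2n}\|\le C\|G\|_\infty^n\|G^n\|$ that the spectral radius of $G$ is at most $\|G\|_\infty$. If $F$ has no zero, choose a trigonometric polynomial $P$ with $\|1-PF\|_\infty<1$. The series $1/F=P\sum_n(1-PF)^n$ then converges in the algebra. ■

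In particular, (iii) holds for $A$ if and only if it holds for $B$. From now on, $q_j$ is associated with $F=B$.

### 3.3 Construction of the blocks

Assume (iii). Since $|a_k|\le e_n(A)$ for $|k|>n$, Lemma 2.1(c) gives $\beta(2^{j+2})\le C\sum_{i\ge j}2^ie_{2^i}(A)$. The mixing hypotheses of Proposition 2.2 follow, and it remains to prove $\mathcal C(-H)<\infty$.

Call $V$ a *packet of scale $n$* if
$$|\hat V(k)|\le n^{-1}(1+|k|/n)^{-2}\ \text{ for all }k\quad(\text{case }s=1),$$
$$V\in\mathcal T_n\ \text{ and }\ \|V\|_2^2\le n^{-s}\quad(\text{case }s>1).$$
An *$i$-sum* is a function $\sum_\alpha\lambda_\alpha|V_\alpha|^2$, where the $V_\alpha$ are packets of scales at least $2^i$, $\lambda_\alpha\ge0$, and $\sum\lambda_\alpha\le C$ uniformly in $i$. Such a series converges for $\|\cdot\|_W$.

**Lemma 3.3** *There are nonnegative $M_j\in\mathcal T_{2^j}$, with $M_0$ constant, such that*
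$$M_{j+1}+|B_{j+1}-B_j|\le CM_j,\qquad\sum_j2^{js}\textstyle\int M_j<\infty .$$
*For all $i\ge0$ and $|\omega|=1$, the function $M_i-\operatorname{Re}(\bar\omega(B-B_i))$ is an $i$-sum. For a fixed constant $C_1$, every $C_1-M_i$ is a $0$-sum.*

**Proof:** *Case $s>1$.* The normalized Fejér kernels $\kappa_j(\theta)=\prod_{l=0}^{j-1}\cos^2(2^{l-1}\theta)\in\mathcal T_{2^j}$ decrease with $j$. They have mean $2^{-j}$ and are at least $4/\pi^2$ on $|\theta|\le\pi2^{-j}$. With $\theta_{kl}=2\pi l2^{-k}$, put
$$M_j(\theta)=C\sum_{k\ge j}\ \sum_{0\le l<2^k}q_k(\theta_{kl})\,\kappa_j(\theta-\theta_{kl}).$$
By Lemma 3.2, $q_k$ varies by a bounded factor on arcs of length $2\pi2^{-k}$. Hence $M_j-M_{j+1}\ge|B_{j+1}-B_j|$ and $\int M_j\le C2^{-j}\sum_{k\ge j}2^k\int q_k$. The required summability follows because $s>1$. Now
$$M_i-\operatorname{Re}(\bar\omega(B-B_i))=\sum_{j\ge i}\big[M_j-M_{j+1}-\operatorname{Re}(\bar\omega(B_{j+1}-B_j))\big],$$
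and $M_0-M_i=\sum_{j<i}(M_j-M_{j+1})$. All the terms are nonnegative polynomials, and we conclude by the Fejér–Riesz theorem.

*Case $s=1$.* Put $M_j=\sum_{l\le j}3^{l-j}q_l>0$. Then $\sum2^j\int M_j<\infty$ and $M_{j-1}\le3M_j$. The $M_j$ inherit from the $q_j$ the bounds $M_i\le CM_j$ for $i\ge j$, $|M_j'|\le C2^jM_j$ and $|M_j''|\le C4^jM_j$. Also
$$\sum_{l\le j}4^lM_l+|B_j''|\le C4^jM_j .$$

We claim that if real functions $f$ and $g_j\in C^2$, $j\ge i$, satisfy
$$0\le f-g_j\le CM_j,\qquad|g_j''|\le C4^jM_j,$$
then $f-g_i$ is an $i$-sum. The lemma follows from two applications of the claim. First take $f=-\operatorname{Re}(\bar\omega B)$ and $g_j=-\operatorname{Re}(\bar\omega B_j)-M_j$. Then take $f=-M_i$ and start at index 0, with $g_j=-CM_j$ for $j\le i$ and $g_j=f$ for $j>i$.

To prove the claim we make the minorants increasing. The function $\phi(y)=y_+^2/(1+y_+)$ is convex with Lipschitz derivative. It satisfies $0\le\phi'\le1$, $y-1\le\phi(y)\le y_+$ and $|\phi(y)-y\phi'(y)|\le1$. Put $f_i=g_i$ and, for $j>i$,
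$$y_j=(g_j-f_{j-1})/M_j,\qquad f_j=f_{j-1}+M_j\phi(y_j).$$
By induction $g_j-M_j\le f_j\le f$. Therefore $|y_j|\le C$ and $f-g_i=\sum_{j>i}M_j\phi(y_j)$. By convexity, almost everywhere,
$$f_j''\ge(1-\phi'(y_j))f_{j-1}''+\phi'(y_j)g_j''+(\phi(y_j)-y_j\phi'(y_j))M_j'' .$$
Summing over the levels gives $f_j''\ge-C4^jM_j$.

Take a smooth partition of unity $\sum_I\chi_I^2=1$ adapted to arcs $I$ of length of order $2^{-j}$. On the doubled arc, $M_j$ is comparable to a constant $m_I$. In the variable $2^j\theta$, the function $(g_j-f_{j-1})/m_I$ is bounded and its second derivative is bounded above. So on $I$ its first derivative is bounded and has bounded variation.

The same then holds for $y_j$. It holds for $(y_j)_+$ too, since $((y_j)_+)''\ge-|y_j''|$ in the sense of measures. It therefore holds for
$$V=\chi_I\sqrt{M_j\phi(y_j)/m_I}=\chi_I\sqrt{M_j/m_I}\;\frac{(y_j)_+}{\sqrt{1+(y_j)_+}} .$$
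Two integrations by parts give $|\hat V(k)|\le C\min(2^{-j},2^jk^{-2})$, so $V/C$ is a packet of scale $2^j$. Finally $\sum_{j,I}m_I\le C\sum2^j\int M_j<\infty$. ■

Next we bound the cost of a squared packet. Call a real shift invariant sequence $z=z(x)$ *admissible at level $i$* if:

- $z_t$ depends only on the $x_u$ with $|u-t|\le2^i$;
- $\|\sum v_tz_t(X)\|_{L^5}\le C\|v\|_2$ for all finitely supported $v$;
- $|z_t|\le C(|(Wx)_t|+2^{-i/2})$ for some $W\in\mathcal T_{2^i}$ with $\|W\|_2\le C2^{-i/2}$.

The zero sequence is admissible at every level.

**Lemma 3.4** *Let $z$ be admissible at level $i$, $|\omega|=1$ and $u=z+\omega x$. For every $i$-sum $F$, we have $\mathcal C(\langle u,Fu\rangle)\le C$.*

**Proof:** It suffices to treat $F=|V|^2$ for a packet of scale $n\ge2^i$. If $s>1$, the summand $|(Vu)_t|^2$ has range at most $Cn$ and mean at most $Cn^{-s}$, and we are done.

Let $s=1$. We first show that, if the coefficients of $Q$ are supported by $2^l$ consecutive integers and $l\ge i$, then
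$$\mathcal C\Big(-\sum_t|(Qu)_t|\Big)\le C2^l\|Q\|_2 .\tag{4}$$
Split the support into halves, so that $Q=Q^{(1)}+Q^{(2)}$. The function $|Q^{(1)}u|+|Q^{(2)}u|-|Qu|$ is nonnegative, with range at most $C2^l$ and mean at most $C\|Q\|_2$. The best constant $c_l$ in front of $\|Q\|_2$ thus satisfies $c_l\le C2^l+\sqrt2\,c_{l-1}$ for $l>i$.

For $z=0$ the recursion starts from single coordinates, and (4) follows. In general we must check the case $l=i$. There we use
$$|(Qu)_t|\le|(Qx)_t|+C\sum_k|\hat Q(k)|\big(|(Wx)_{t-k}|+2^{-i/2}\big).$$
Since $\|Q\|_W\le2^{i/2}\|Q\|_2$, the difference of the two sides has cost at most $C2^i\|Q\|_2$. So does the negative of the right side, by the case $z=0$. This proves (4).

Now let $V^l$ be the truncation of $V$ to $|k|\le2^ln$. Put
$$U_l=|(V^lu)_0|,\qquad\Delta_l=|((V^l-V^{l-1})u)_0|,\qquad R_l=2^{2l/5}n^{-1/2}.$$
Define $g_0=\min(U_0,R_0)^2$ and, for $l\ge1$,
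$$g_l=\min(U_l,R_l)^2-\min(U_{l-1},R_{l-1})^2+2R_l\Delta_l .$$
The map $y\mapsto\min(y,R)^2$ is $2R$-Lipschitz on $\mathbb R_+$ and increases with $R$, so $g_l\ge0$. We have $Eg_0\le1/n$ and $\|V^l-V^{l-1}\|_2\le Cn^{-1/2}2^{-3l/2}$. Hence
$$Eg_l\le4R_lE\Delta_l+R_{l-1}^{-3}EU_{l-1}^5\le Cn^{-1}2^{-11l/10}.$$
The range of $g_l$ is at most $C2^ln$, so it costs at most $C2^{-l/10}$. By (4), the same bound holds for $-2R_l\Delta_l$. Since $|(Vu)_0|^2=g_0+\sum_{l\ge1}(g_l-2R_l\Delta_l)$, the lemma follows. ■

**Proof of (iii)⇒(i):** Put $D_0=B_0$ and $\sigma_0=1$. For $j\ge1$ put $D_j=B_j-B_{j-1}$ and $\sigma_j=2^j\int M_{j-1}$. Terms with $\sigma_j=0$ vanish and are omitted. By Lemma 3.3,
$$\sum_j2^{j(s-1)}\sigma_j<\infty,\qquad\|D_j\|_W+2^{j/2}\|D_j\|_2+\|M_j\|_\infty\le C\sigma_j .$$
For $j\ge1$, split $-|D_j|^2$ into the nonnegative polynomial $C\sigma_jM_{j-1}-|D_j|^2$ and the term $-C\sigma_jM_{j-1}$. Using (2) and Lemmas 3.3 and 3.4, we obtain for all $j\ge0$
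$$\mathcal C(-\langle x,M_jx\rangle)\le C,\qquad\mathcal C\Big(-\sum_t(D_jx)_t^2\Big)\le C\sigma_j .\tag{5}$$

Write $\psi'(B_ix)-\psi'(B_{i-1}x)=m_i+\sigma_iz^i$, where $m_i$ is a constant and $z^i(X)$ is centred. For $i=0$ the subtracted term is omitted. Then $\sum|m_i|<\infty$. By Lemma 2.1(a), $z^i$ is admissible at level $i$, with $W=D_i/\sigma_i$. Put
$$\rho^j=\psi(B_jx)-\psi(B_{j-1}x)-\psi'(B_{j-1}x)D_jx,\qquad\text{so that}\quad|\rho^j|\le C(D_jx)^2 .$$
Telescoping gives, coordinate by coordinate,
$$\psi(B_Jx)+\psi'(B_Jx)(B-B_J)x=\psi(B_0x)+\sum_{j=1}^J\rho^j+\sum_{i=0}^J(m_i+\sigma_iz^i)(B-B_i)x .$$
The function $\psi(y+w)-\psi(y)-\psi'(y)w$ has gradient $O(|w|)$, and $\|B-B_J\|_W\to0$. So the energy of the left side converges to $H$. The terms $\psi(B_0x)$ and $m_i(B-B_i)x$ define single-site energies, of finite total cost with either sign. Writing $-\rho^j=[C(D_jx)^2-\rho^j]-C(D_jx)^2$ and using (5), we see that $-\sum_t\rho^j_t$ costs at most $C\sigma_j$.

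It remains to bound the cost of $-\langle z^i,(B-B_i)x\rangle$ uniformly in $i$. Write $z=z^i$ and $F_\omega=M_i-\operatorname{Re}(\bar\omega(B-B_i))$. By polarization,
$$-\langle z,(B-B_i)x\rangle=\frac14\sum_{\omega^4=1}\langle z+\omega x,F_\omega(z+\omega x)\rangle-\langle x,M_ix\rangle-\langle z,M_iz\rangle .$$
The first two parts have bounded cost, by Lemma 3.4 and (5). With $\mu_i=\|M_i\|_\infty\le C\sigma_i$, the last part equals
$$\langle z,(\mu_i-M_i)z\rangle+\mu_i\sum_t\big[C(Wx)_t^2+C2^{-i}-z_t^2\big]-C\mu_i\sum_t(Wx)_t^2 .$$
The first two terms are sums of nonnegative functions of range at most $C2^i$ and mean at most $C\mu_i2^{-i}$. For the first one, this follows from the Fejér–Riesz theorem and $Ez_0^2\le C2^{-i}$. They cost at most $C2^{i(s-1)}\sigma_i\le C$. By (5), the third costs at most $C\mu_i/\sigma_i\le C$.

Therefore $\mathcal C(-H)\le C\sum\sigma_i<\infty$, and Proposition 2.2 applies. ■

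### 3.4 Necessity

We shall see that a Harris representation limits how much the mean of $H$ can be raised without changing short-range laws. The next lemma shows how much it can actually be raised. It is the only place where $\mathcal A_2$ is used.

Call $y$ an *$n$-test* if it is a stationary sequence, its finite-dimensional laws have densities, and any $n+1$ consecutive terms are i.i.d. with density $e^{-\psi}$. For a real filter $F$, put
$$\Gamma(F,y)=\sum_{k\ne0}\hat F(k)E[\psi'(y_k)y_0].$$

**Lemma 3.5** *Under $\mathcal A_2$ there is $c>0$ such that, for every real filter $F$ and every $n\ge1$, some $n$-test satisfies $\Gamma(F,y)\ge c\,e_n(F)$.*

**Proof:** Let $\mathcal M_n$ be the compact set of probability measures on the circle that integrate $\mathcal T_n$ as the uniform measure does. Let $\nu\in\mathcal M_n$ maximize $|\int F\,d\nu-\int F|$, and call the maximum $\Delta$. By the Hahn–Banach theorem, for real continuous $f$,
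$$\inf\Big\{\textstyle\int P:\ f\le P\in\mathcal T_n\Big\}=\max_{\nu'\in\mathcal M_n}\textstyle\int f\,d\nu' .$$
Applying this to $\pm\operatorname{Re}F$ and $\pm\operatorname{Im}F$ gives $e_n(F)\le2\Delta$.

Let $g$ be a stationary circular complex Gaussian sequence with $Eg_k\bar g_0=\rho_k=\int e^{ik\theta}d\nu$, and put $\omega_k=g_k/|g_k|$. Then $E\omega_k\omega_0=0$. By Haagerup (1987),
$$E\omega_k\bar\omega_0=\sum_{l\ge0}\lambda_l\,\rho_k|\rho_k|^{2l},\qquad\lambda_l\ge0,\quad\sum\lambda_l=1,\quad\lambda_0=\pi/4 .$$
Each sequence $(\rho_k|\rho_k|^{2l})_k$ comes from a convolution of $\nu$ and its reflection, which belongs to $\mathcal M_n$. Hence
$$\Big|\sum_{k\neq0}\hat F(k)E\omega_k\bar\omega_0\Big|\ge\frac\pi4\Delta-\Big(1-\frac\pi4\Big)\Delta=\Big(\frac\pi2-1\Big)\Delta .$$

By $\mathcal A_2$, the functions $1$, $y$ and $\psi'(y)$ are linearly independent. So there is $\alpha_0>0$ with the following property. For all complex $\alpha,\alpha'$ of modulus $\alpha_0$, some function $\varphi$ with $|\varphi|\le1$ satisfies
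$$E\varphi(\varepsilon_0)=0,\qquad E\varepsilon_0\varphi(\varepsilon_0)=\alpha,\qquad E\psi'(\varepsilon_0)\varphi(\varepsilon_0)=\alpha'.$$
Given $g$, draw the $y_k$ independently with densities $e^{-\psi(y)}(1+\operatorname{Re}(\varphi(y)\omega_k))$. This defines an $n$-test, and for $k\ne0$,
$$E[\psi'(y_k)y_0]=\tfrac12\operatorname{Re}(\alpha'\bar\alpha\,E\omega_k\bar\omega_0).$$
It remains to choose the argument of $\alpha'\bar\alpha$. ■

**Proof of (ii)⇒(iii):**

*Step 1: truncating the spacings.* Let $d$ be the span of $\tau$. The event $\{\emptyset\ne\mathcal R\subset d\mathbb Z\}$ has positive probability and is invariant under the shift by $d$. Since $X$ is ergodic for that shift, conditioning on this event does not change its law. It also preserves (1) for $t\in d\mathbb Z$. We condition on it from now on, and put $r=P(0\in\mathcal R)=d/E\tau$.

Fix an integer $p\ge s$ and put $\lambda(L)=E\min(1,\tau/L)^{p+1}$. Since $E\tau^s<\infty$,
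$$L\lambda(L)\to0,\qquad\sum_j2^{js}\lambda(c2^j)<\infty\quad\text{for every }c>0.\tag{6}$$

Call a spacing *short* if it is at most $L$. Put $\vartheta=P(\tau\le L)\ge1-\lambda(L)$ and $\tilde r=d/E(\tau\mid\tau\le L)$. Let $u(t)$ be the probability, given $0\in\mathcal R$, that $t\in\mathcal R$ and all spacings in between are short. For large $L$,
$$u(t)\ge\vartheta^{\,t}\,\tilde r\,(1-CL\lambda(L))\qquad(t\in d\mathbb Z,\ t\ge L).\tag{7}$$

Indeed, $u(dl)\ge\vartheta^{dl}\tilde u_l$, where $\tilde u$ is the renewal sequence of $\tau/d$ conditioned on $\tau\le L$. We have $\sum(\tilde u_l-\tilde u_{l-1})w^l=1/G_L(w)$, with $G_L(w)=\sum_lP(\tau>dl\mid\tau\le L)w^l$. By aperiodicity $G_\infty$ has no zero in the closed unit disc. Since $\|G_L-G_\infty\|_W\to0$, Wiener's lemma gives $\|1/G_L\|_W\le C$.

Differentiate $1/G_L$ $p$ times along the circle, and apply Hölder's inequality to the coefficients of $G_L$. This yields
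$$\sum_l l^p|\tilde u_l-\tilde u_{l-1}|\le C\|G_L^{(p)}\|_W\le CE[\tau^{p+1};\tau\le L].$$
As $\tilde u_l\to\tilde r$, (7) follows.

*Step 2: a dominated law with independent windows.* Fix $\eta\in(0,1/2)$, and $j_0$ with $2^{2-j_0}\le\eta^2$. Put
$$n=2^j,\qquad T=8dn,\qquad L=2^{-j_0}T .$$
Below, $j$ is large depending on $\eta$, and an integer $m$ tends to infinity with $j$ fixed. Constants $C$ do not depend on $\eta$.

Define *gaps* $G_i=(iT,iT+4L]$ for $0\le i\le m$. The components of their complement are the *windows* $W_0,\dots,W_{m+1}$, of which the first and last are half-lines. Put $\Lambda=(0,mT+4L]$ and $N=|\Lambda|$. A *triple* is a set $W_i\cup G_i\cup W_{i+1}$. Any $3n+1$ consecutive sites lie in a triple.

Let $t_i$ be the first point of $\mathcal R$ after $iT+L$, and $t_i'$ its last point not exceeding $iT+4L$. Define the following events.

- For $1\le i\le m$, $\mathcal E_i$ is the event that all spacings between $t'_{i-1}$ and $t_i$ are short.
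- $\mathcal E_0=\{t_0\le2L\}$ and $\mathcal E_{m+1}=\{t_m'>mT+3L\}$.
- For $0\le i\le m$, $\mathcal E_i'$ is the event that all spacings between $t_i$ and $t_i'$ are short.

On their intersection, $L<t_i'-t_i<3L$. Put
$$\mathcal D=\prod_{i=0}^{m+1}\frac{1_{\mathcal E_i}}{P(\mathcal E_i)}\ \prod_{i=0}^m\frac{r\,1_{\mathcal E'_i}}{u(t'_i-t_i)} .$$
Sum over the values of all the $t_i,t_i'$ and apply (1) at each of them. The stretch from $t_i$ to $t_i'$ contributes $u(t_i'-t_i)$, and conditioning on $t_i'\in\mathcal R$ contributes $1/r$. Hence, for bounded functions $f_i$,
$$E\Big[\mathcal D\prod_if_i(X_{W_i})\Big]=\prod_iE[f_i(X_{W_i})\mid\mathcal E_i].$$
So $\mathcal D$ is a probability density. Let $\mathbb Q$ be the law of $X$ under it. Under $\mathbb Q$ the windows are independent.

Treat a triple as a single window in the same computation. It shows that the triple is independent of the other windows, and that its law is obtained with the weight
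$$\frac{r\,1_{\mathcal E_i\cap\mathcal E'_i\cap\mathcal E_{i+1}}}{P(\mathcal E_i)P(\mathcal E_{i+1})\,u(t_i'-t_i)} .$$

For $1\le i\le m$, summing over the value of $t'_{i-1}$ gives
$$P(\mathcal E_i)\ge r\vartheta^T\sum_{l\ge0}P(\tau>dl\mid\tau\le L)=r\vartheta^T/\tilde r .$$
With (6) and (7), this has three consequences. All the $P(\mathcal E_i)$ tend to 1 as $j\to\infty$. For large $j$, $\mathbb Q\le2\mathbb P$ on each triple. Finally, the factors $\tilde r$ cancel in $\mathcal D$ up to a boundary term, so that
$$\mathbb Q\le e^{a}\,\mathbb P,\qquad a=CN\lambda(L)+O(1)\quad(m\to\infty).\tag{8}$$

*Step 3: an entropy inequality.* Let $y$ be a $2T$-test. We build a random path $\xi$ as follows.

1. For $1\le i\le m$, let $\varepsilon^{(i)}$ equal $y$ on $W_i$ and consist of fresh independent innovations elsewhere. Then $X^{(i)}=A\varepsilon^{(i)}$ has law $\mathbb P$.
2. Using independent randomizations, couple $X^{(i)}_{W_i}$ with a vector $\xi_{W_i}$ having the marginal law of $\mathbb Q$. The two can be made equal with probability at least $P(\mathcal E_i)$.
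3. Draw the two outer windows independently from their marginals under $\mathbb Q$.
4. Fill all the gaps according to the conditional law under $\mathbb Q$ given the windows.

Build $\xi'$ in the same way from an i.i.d. sequence $y'$, with one change: the gaps are filled independently, each from its conditional law given its two neighbouring windows.

Adjacent windows are independent in both constructions. By Step 2, the paths $\xi$ and $\xi'$ therefore have the law $\mathbb Q$ on every triple, and on $\Lambda^c$. The law of $\xi$ is absolutely continuous with respect to $\mathbb Q$, because $y_\Lambda$ has a density.

Let $f_{\mathbb P}$ and $f_{\mathbb Q}$ be the conditional densities on $\Lambda$ given $\Lambda^c$. With differential entropies $\mathsf h$ computed under $\mathbb Q$, put
$$\mathsf h_*=\sum_{i=1}^m\mathsf h(X_{W_i})+\sum_{i=0}^m\mathsf h(X_{G_i}\mid X_{W_i},X_{W_{i+1}}).$$
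Subadditivity of entropy over the gaps gives $E\log f_{\mathbb Q}(\xi)\ge-\mathsf h_*$. By (8), and since the relative entropy of the two laws on $\Lambda^c$ is nonnegative, $E\log f_{\mathbb Q}(\xi)\le a+E\log f_{\mathbb P}(\xi)$. On the other hand, $\mathsf h_*$ is exactly the conditional entropy of $\xi'_\Lambda$ given $\xi'_{\Lambda^c}$. Thus
$$E\log f_{\mathbb P}(\xi')\le-\mathsf h_*\le a+E\log f_{\mathbb P}(\xi).$$
Second moments give $\mathsf h_*<\infty$, and $f_{\mathbb P}$ is bounded, so $E\log f_{\mathbb P}(\xi)$ is finite. The logarithm of the normalizing constant in Lemma 2.1(b) is therefore integrable. It has the same law for both paths and cancels, which leaves
$$EH_\Lambda(\xi)-EH_\Lambda(\xi')\le a .\tag{9}$$

*Step 4: evaluating the energies.* Put $R=B-B_j$ and $q=q_j$, so that $|R|\le q$. Let
$$\zeta^j(x)=\psi'(B_jx)-E\psi'((B_jX)_0).$$
Expand $\psi(Bx)$ around $B_jx$. The term $\psi(B_jx)$ and the terms linear in $x$ have the same expectations for $\xi$ and $\xi'$. Since $\|B\|_W<\infty$ and all coordinates have bounded second moments, interactions across the boundary of $\Lambda$ contribute $o(N)$. The left side of (9) is therefore
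$$\mathcal I(\xi)-\mathcal I(\xi')+O\big(E\|R1_\Lambda\xi\|^2+E\|R1_\Lambda\xi'\|^2\big)+o(N),\tag{10}$$
where $\mathcal I(\xi)=E\langle1_\Lambda\zeta^j(\xi),R1_\Lambda\xi\rangle$. Norms and brackets are now those of $\ell^2(\mathbb Z)$.

For a random element $v$ of $\ell^2$, put $[v]^2=E\langle v,qv\rangle$. By Parseval's identity,
$$|E\langle v,Rw\rangle|\le[v][w],\qquad E\|Rv\|^2\le\|q\|_\infty[v]^2,\qquad[Fv]\le\|F\|_\infty[v].$$
Suppose that every unit linear combination of $n+1$ consecutive terms of $v$ has $L^2$ norm at most $c$. Factorizing $q$ by the Fejér–Riesz theorem gives, for any finite deterministic set $D$,
$$[1_Dv]^2\le c^2|D|\textstyle\int q .\tag{11}$$

Put $\mathcal N^2=N\int q$. By Lemma 2.1(a) and the domination on triples, (11) bounds $[1_\Lambda\xi]$ and $[1_\Lambda\zeta^j(\xi)]$ by $C\mathcal N$. The same bound holds for $1_\Lambda y$ and $1_\Lambda\psi'(y)$. We claim that, for large $j$ and $m$,
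$$[1_\Lambda\zeta^j(\xi)-1_\Lambda\psi'(y)]+[1_\Lambda\xi-A1_\Lambda y]\le C\eta\,\mathcal N .\tag{12}$$

Fix $l$ such that $\|A-A_{l'}\|_W+\|B-B_{l'}\|_W\le\eta$ for all $l'\ge l$. Let $D$ be the set of sites of $\Lambda$ at distance more than $2^l$ from the gaps. Then $|\Lambda\setminus D|\le C\eta^2N$. By (11), each of the following replacements has an error of at most $C\eta\mathcal N$.

- Replace $\zeta^j(\xi)$ by $\zeta^l(\xi)$. This uses Lemma 2.1(a) and the domination on triples.
- Delete the sites outside $D$.
- On $D\cap W_i$, replace $\zeta^l(\xi)$ by $\zeta^l(X^{(i)})$. These agree outside an event whose probability tends to 0 as $j\to\infty$, and their unit linear combinations are bounded in $L^5$. Hölder's inequality applies, since $n+1$ consecutive sites meet at most two windows.
- On $D\cap W_i$, replace $\zeta^l(X^{(i)})$ by $\psi'(BX^{(i)})=\psi'(y)$, using Lemma 2.1(a).
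- Restore the sites of $\Lambda\setminus D$.

This bounds the first term of (12). For the second, pass in the same way from $1_\Lambda\xi$ to $X^{(i)}=A\varepsilon^{(i)}$ on each $D\cap W_i$, and then to $A_l\varepsilon^{(i)}$. The latter equals $A_l1_\Lambda y$ on that set. Restore the remaining sites, and finish with $[(A-A_l)1_\Lambda y]\le C\eta\mathcal N$. This proves (12). The same proof applies to $\xi'$ and $y'$.

It follows that
$$\mathcal I(\xi)=E\langle1_\Lambda\psi'(y),RA1_\Lambda y\rangle+O(\eta\mathcal N^2),$$
and likewise for $\xi'$. For large $j$ we have $\|q\|_\infty\le\eta$, so the quadratic error in (10) is also $O(\eta\mathcal N^2)$. Divide (9) by $N$ and let $m\to\infty$. Uniformly over all $2T$-tests,
$$\Gamma(RA,y)\le C\lambda(L)+C\eta\textstyle\int q .$$

*Step 5: conclusion.* By Lemma 3.5, the same bound holds for $e_{2T}(RA)$. Since $R=RA\,B_l+RA(B-B_l)$,
$$e_{3T}(B)=e_{3T}(R)\le Ce_{2T}(RA)+C\eta\textstyle\int q\le C\lambda(L)+C\eta\,e_{2^{j-1}}(B).$$
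Put $x_j=2^{js}e_{2^j}(B)$, and choose an integer $c_1$ with $2^{c_1}\ge24d$. It does not depend on $\eta$. Taking $\eta$ small enough, we get for all large $j$
$$x_{j+c_1}\le C2^{js}\lambda(2^{j+3-j_0}d)+\tfrac12x_{j-1}.$$
By (6), $\sum x_j<\infty$. This is (iii) for $B$, and hence for $A$ by Lemma 3.2. ■

## 4 Block moments and examples

**Corollary 4.1** *Assume $\mathcal A_0$, $\mathcal A_1$ and $\mathcal A_2$.*

*(a) For $s>1$, the conditions of Theorem 3.1 hold if and only if $A$ belongs to the Besov space $B^s_{1,1}$, that is, $\sum_j2^{js}\int|A_{j+1}-A_j|<\infty$.*

*(b) Suppose that $a_k=0$ for $k<0$ and that $(a_k)_{k\ge0}$ is positive and convex. Then $X$ is a function of a stationary positive Harris chain if and only if $\sum_{k\ge1}a_k\log k<\infty$. For $s>1$, the conditions of Theorem 3.1 hold if and only if $\sum k^{s-1}a_k<\infty$.*

**Proof:** Lemma 3.2 gives $\int|A_{j+1}-A_j|\le Ce_{2^{j-1}}(A)$. In the other direction, for $i\ge j$, dominate $|A_{i+1}-A_i|$ by translates of $\kappa_j$ centred at the points $\theta_{il}$, as in Lemma 3.3. With (3), this gives
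$$e_{2^j}(A)\le C2^{-j}\sum_{i\ge j}2^i\textstyle\int|A_{i+1}-A_i| .\tag{13}$$
These two bounds prove (a).

In case (b) the sequence is decreasing. The uniform measure on the $n$-th roots of unity belongs to $\mathcal M_{n-1}$, so
$$2e_{n-1}(A)\ge\sum_{l\ge1}a_{ln}\ge n^{-1}\sum_{k\ge n}a_k .$$
This proves necessity. By convexity, two summations by parts give $|A_{i+1}-A_i|\le Ca_{2^{i-2}}\min(2^i,2^{-i}\theta^{-2})$ for $i\ge2$. Thus $\int|A_{i+1}-A_i|\le Ca_{2^{i-2}}$, and (13) proves sufficiency. ■

A positive convex summable sequence is strictly decreasing, so $\mathcal A_0$ holds for it by the Eneström–Kakeya argument. In the first two examples below, $a_k=0$ for $k<0$ and the noise satisfies $\mathcal A_1$ and $\mathcal A_2$.

- **Polynomial coefficients.** Let $a_k=(1+k)^{-\gamma}$ with $\gamma>1$. Then $X$ is regenerative, and the attainable block moments are exactly those of order $s<\gamma$. A moment of order larger than 6, respectively 8, is available precisely when $\gamma>6$, respectively $\gamma>8$. No choice of state or small set lowers these thresholds.

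- **Mixing without regeneration.** Let $a_k=1/((k+2)\log^2(k+2))$. The process is absolutely regular by Lemma 2.1(c), but it is not a function of any stationary positive Harris chain.

- **Gaussian noise is exceptional.** Let $J=\sum_{i\ge1}i^{-2}\kappa_i$ and $B=(2-J)^{1/2}$. Assumption $\mathcal A_0$ holds by the Wiener–Lévy theorem. The $\kappa_i$ are bounded in the Sobolev space $H^{1/2}$ and $A$ is a Lipschitz function of $J$, so $\sum|k|a_k^2<\infty$. For standard Gaussian noise,
$$-H=-\sum_tx_t^2+\tfrac12\sum_ii^{-2}\langle x,\kappa_ix\rangle$$
has finite cost for $s=1$, by (2). The process is then regenerative by Proposition 2.2. However, averaging over the $2^j$-th roots of unity gives $e_{2^j-1}(J)\ge c\,2^{-j}/j$, so (iii) fails by Lemma 3.2. With the same filter and any noise satisfying $\mathcal A_1$ and $\mathcal A_2$, there is no Harris representation. Regeneration is therefore not determined by the covariances.
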